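# Penalised Cost Change Point Detection Is Not Adversarially Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimising a penalised sum of segment costs is a standard way to detect multiple change points, and changing the loss is a standard way to make it robust. Li and Yu observed that the biweight version of this method can be misled by contamination whose distribution varies with time. We ask whether some other loss or penalty would withstand such an adversary, and show that none does. In their dynamic Huber model, with sample size $n$, minimal spacing $L$ and jump-to-noise ratio $r$, the largest contamination proportion that any penalised cost estimator tolerates is of order
$$\min\Big\{1,\sqrt{\min(r^4,r)\,L/n}\Big\},$$
provided that $L\min(r^2,1)\gtrsim\log n$. Unrestricted estimators tolerate a proportion of order $\min(r^2,1)$. The impossibility result is non-asymptotic, needs no regularity of the loss, and allows the penalty to be any function of the segmentation. It has a counterpart when the number of change points is known. The Huber loss with a linear penalty attains the bound, and deleting small fitted jumps afterwards restores the unrestricted tolerance.

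## 1 Introduction

Many widely used change point procedures fit a parameter on each candidate segment, add up the resulting losses, and add a penalty for the segmentation. Examples are penalised least squares and PELT [10, 18], the modified BIC [19], multiscale penalties [16], kernel segmentation [1] and the biweight method [7]. For mean changes in sub-Gaussian noise, this family contains minimax optimal estimators [16, 17].

Li and Yu [11] introduced a contamination model in which the adversary may use a different distribution at every time point. They found its detection boundary and attained it with a scanning algorithm, ARC. In their opening example, an attack on air quality data makes the biweight method lose two change points and report a spurious one. One might blame the particular loss or its tuning. This leads to our question: *is there any loss and any penalty for which the penalised cost estimator is as robust as a scan?*

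We obtain three results.

- In Section 2 we prove a lower bound for the whole family. For a fixed jump-to-noise ratio, every penalised cost estimator fails at a contamination proportion of order $\sqrt{L/n}$, even if it is designed with knowledge of all model parameters. Thus about $\sqrt{nL}$ corrupted observations, at random times, defeat it, while a scan withstands a constant fraction of $n$.

- In Section 3 we show that the bound is sharp in the contamination proportion, the jump size and $n/L$ simultaneously. It is attained by the Huber loss with a linear penalty and a minimum segment length.

- We identify the source of the failure and remove it. If the contamination distribution is constant between change points, the same Huber estimator has the unrestricted tolerance. Under time-varying contamination, one pruning step gives it that tolerance again.

### 1.1 Related literature

The closest work is [11], whose comparison with penalised cost methods is empirical, and that of Fearnhead and Rigaill [7]. The latter show that, with a linear penalty, a single outlier defeats every unbounded increasing location loss. They also prove consistency of the biweight loss under identically distributed noise. Their obstruction disappears when the loss is bounded or short segments are forbidden. Ours survives both modifications.

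Bhatt, Fang and Li [2] study scanning under a more general contamination model. Tang, Chen, Li and Yu [15] treat the online version of the dynamic Huber model. The lower bounds in [11, 15] apply to all procedures, so they cannot separate one family of methods from another.

It is known that drift in the mean makes penalised least squares overestimate the number of changes [14]. We are not aware of a result showing that no loss and no penalty can overcome a given misspecification in this problem. In spirit, our theorem resembles that of Long and Servedio [12], who rule out all convex potential boosters under label noise.

Our upper bound uses established ideas. The loss is due to Huber [9], and letting its threshold grow in order to estimate a mean follows Catoni [3]. Comparing an optimal segmentation with local modifications is a standard proof technique [17, 20]. Discarding small jumps is related to the testing of relevant changes [4].

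### 1.2 Problem setup

We work in the model of [11], with $L$ and $\kappa$ as lower bounds. Intervals of indices are sets of integers.

**Assumption 1.** The variables $Y_1,\dots,Y_n$ are independent, and $Y_i$ has distribution $(1-\varepsilon)F_i+\varepsilon H_i$, where $\varepsilon\in(0,1/2)$. Each $F_i$ has variance at most $\sigma^2$, and the $H_i$ are arbitrary. There are $K\ge0$ and integers $0=\eta_0<\dots<\eta_{K+1}=n$, with $\eta_{k+1}-\eta_k\ge L$, such that $F_i$ is constant on each $(\eta_k,\eta_{k+1}]$. The means of $F_i$ on consecutive segments differ by at least $\kappa>0$.

Here $L\le n/2$ is a positive integer. Let $\mathcal P$ be the class of these models. We call the contamination *static* if $H_i$ is also constant on each $(\eta_k,\eta_{k+1}]$. Throughout,
$$r=\kappa/\sigma,\qquad g(r)=\min(r^4,r).$$

A *segmentation* is a set $\tau\subset\{1,\dots,n-1\}$. It cuts $(0,n]$ into a collection $\mathcal I(\tau)$ of segments. We call $\tau$ *accurate* if $|\tau|=K$ and its $k$th point is within $L/4$ of $\eta_k$ for every $k$. Theorem 1 of [11] guarantees at least this much for ARC.

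**Definition 1.** A *loss* is a function $\ell:\mathbb R\times\Theta\to\mathbb R$, where $\Theta$ is any nonempty set and $\inf_\theta\ell(y,\theta)>-\infty$ for each $y$. A *penalty* is any function $\mathrm{pen}$ from segmentations to $\mathbb R\cup\{\infty\}$ with $\mathrm{pen}(\emptyset)=0$. The associated *penalised cost estimator* is
$$\widehat\tau=\operatorname*{arg\,min}_\tau\Big\{\sum_{I\in\mathcal I(\tau)}\inf_{\theta\in\Theta}\sum_{i\in I}\ell(Y_i,\theta)+\mathrm{pen}(\tau)\Big\},\tag{1}$$
with ties broken by a fixed ordering of the segmentations. We call the first term the *cost* of $\tau$.

The loss, the penalty and the ordering may depend on $(n,L,\kappa,\sigma,\varepsilon)$. Infinite penalties encode constraints such as a minimum segment length.

## 2 Lower Bounds for Penalised Cost Estimators

No method works when $r^2\lesssim\max\{\varepsilon,1/L\}$ [11]. The following theorem shows that penalised cost estimators fail in a much larger region.

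**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that $r^2\ge\max\{\varepsilon,1/L\}$ and*
$$\varepsilon^2n/L\ge C_0\,g(r).\tag{2}$$
*Then the following hold for every loss.*

*(i) For every penalty, there is a model in $\mathcal P$ under which $\widehat\tau$ is inaccurate with probability at least $1/5$.*

*(ii) There is a model in $\mathcal P$ under which, with probability at least $1/5$, the following holds for every $h\le L$. Among segmentations with exactly $K$ points and all segments of length at least $h$, the cost is minimised by an inaccurate one.*

Part (ii) concerns rules that choose the number of change points from the data, such as inspection of the penalty path [8] or cross-validation [13]. Even the true number does not ensure that the cost minimisers are accurate. In the model constructed, two true change points are exchanged for spurious ones, much as in the opening example of [11].

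The mechanism is as follows. Consider a bump of length about $L$ in the middle of the sample. Cutting it out reduces the cost by an amount proportional to $L$, so the penalty of that segmentation cannot be larger. But the same segmentation also separates the two long flanks. When there is no bump, the adversary can push the flanks in opposite directions and create a reduction proportional to $n$. The proof compares these two reductions for an arbitrary loss, by transporting a slope of the cost along a path of admissible distributions.

Condition (2) has two regimes.

**Small jump regime.** If $r\le1$, a penalised cost estimator requires $r\gtrsim\sqrt\varepsilon\,(n/L)^{1/4}$. The boundary $\sqrt\varepsilon$ of [11] is inflated by a polynomial factor.

**Large jump regime.** If $r>1$, it requires $r\gtrsim\varepsilon^2n/L$. Every $F_i$ used in this case is supported on at most two points at distance $\sigma$, so heavy tails play no part.

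In particular, consistency in the sense of [11], namely $|\widehat\tau|=K$ and Hausdorff error $o(n)$ with probability tending to one, is impossible at a fixed contamination level.

**Corollary 1.** *Fix $r>0$ and $\varepsilon\le r^2$, and put $c=\varepsilon^2/\{C_0g(r)\}$. Let $n$ be large and $L\le cn$. For every penalised cost estimator there is a model in $\mathcal P$ under which, with probability at least $1/5$, either $|\widehat\tau|\ne K$ or the Hausdorff distance between $\widehat\tau$ and $\{\eta_k\}_{k=1}^K$ exceeds $\lfloor cn\rfloor/4$.*

### 2.1 Gaussian noise

Theorem 1 uses discrete distributions, which lets it dispense with regularity of the loss. For a fixed regular loss the failure also occurs with Gaussian noise, and its probability tends to one. Write $\mathcal N_u=\mathcal N(u,\sigma^2)$ and $R_u(\theta)=\int\ell(y,\theta)\,d\mathcal N_u(y)$.

**Proposition 1.** *Fix $\kappa,\sigma,\varepsilon$. Let $\ell$ be a bounded loss such that $\{\ell(\cdot,\theta)\}$ is a Glivenko–Cantelli class for every distribution, and*
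$$\inf_\theta\{R_0(\theta)+R_\kappa(\theta)\}>\inf_\theta R_0(\theta)+\inf_\theta R_\kappa(\theta).\tag{3}$$
*There are $u\in\mathbb R$ and distributions $H,H'$ with the following property.*

*Let $1\le L_n=o(n)$. Take any penalties for which $\widehat\tau$ is consistent on uncontaminated Gaussian data of variance $\sigma^2$, with mean $\kappa$ on $(\lfloor n/2\rfloor,\lfloor n/2\rfloor+L_n]$ and mean $0$ elsewhere. Then $\mathbb P(\widehat\tau\neq\emptyset)\to1$ in the model with $F_i\equiv\mathcal N_u$, with $H_i=H$ for $i\le n/2$ and $H_i=H'$ afterwards.*

Condition (3) says that the loss distinguishes the two means. The biweight loss satisfies all the hypotheses: it is bounded, it generates a VC-subgraph class, and $R_u(\theta)$ is a strictly increasing function of $|\theta-u|$. The adversary changes its distribution only once.

## 3 The Huber Segmentation Algorithm

### 3.1 Methodology

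Let $\rho_b(x)=x^2/2$ for $|x|\le b$ and $\rho_b(x)=b|x|-b^2/2$ otherwise. Set
$$b=\frac{16\sigma}{\min(r,1)},\qquad h=\lfloor L/3\rfloor,\qquad \beta=\frac{\alpha}{200}\,L\kappa\min(\kappa,\sigma),\tag{4}$$
where $\alpha$ is a small absolute constant. The proof works with $\alpha=10^{-6}$, and we have not optimised constants.

> **Algorithm 1** (Huber segmentation with pruning)
>
> **Input:** $Y_1,\dots,Y_n$ and $b,h,\beta,\kappa$.
>
> 1. Compute $\widehat\tau$ from (1) with $\ell(y,\theta)=\rho_b(y-\theta)$. Take $\mathrm{pen}(\tau)=\beta|\tau|$ if all segments have length at least $h$, and $\mathrm{pen}(\tau)=\infty$ otherwise. Record a minimising $\widehat\theta_I$ on each segment $I$.
> 2. Let $\widetilde\tau$ consist of the points of $\widehat\tau$ at which the fitted value jumps by more than $\kappa/2$.
>
> **Output:** $\widehat\tau$ and $\widetilde\tau$.

The first step is a penalised cost estimator, computable by the usual dynamic programme over segments. The second step takes us outside Definition 1. Neither step uses $\varepsilon$.

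### 3.2 Theoretical guarantees

**Theorem 2.** *There is an absolute constant $C_2$ with the following property. Suppose that Assumption 1 holds and*
$$\min(r^2,1)\ge C_2\max\{\varepsilon,\log(n)/L\}.\tag{5}$$
*Then, with the tuning (4) and with probability at least $1-1/n$:*

*(i) $\widetilde\tau$ is accurate;*

*(ii) $\widehat\tau$ is itself accurate, provided that $g(r)\ge C_2\varepsilon^2n/L$ or that the contamination is static.*

Since $L$ is only a lower bound, part (i) may be applied with $L$ replaced by $\lceil C_2\log(n)/\min(r^2,1)\rceil$. The pruned estimator then needs neither $L$ nor $\varepsilon$, and its localisation error is $O\{\max(\sigma^2/\kappa^2,1)\log n\}$.

### 3.3 Optimality

Let $\varepsilon_{\rm all}$ be the supremum of those $\varepsilon$ for which some estimator is accurate with probability at least $9/10$ throughout $\mathcal P$. Define $\varepsilon_{\rm pen}$ in the same way using only penalised cost estimators.

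**Corollary 2.** *Suppose that $n\ge10$ and $L\min(r^2,1)\ge C_2\log n$. Then, up to absolute constants,*
$$\varepsilon_{\rm all}\asymp\min(r^2,1),\qquad \varepsilon_{\rm pen}\asymp\min\Big\{1,\sqrt{g(r)L/n}\Big\}.$$
*If $\mathcal P$ is restricted to static contamination, both quantities are of order $\min(r^2,1)$.*

The order of $\varepsilon_{\rm all}$ is due to [11]. The corollary shows what is at stake in letting the contamination vary with time. The order of the information-theoretic tolerance does not change, but for $r\le1$ the tolerance of the best penalised cost estimator falls by a factor of order $\sqrt{n/L}$.

## 4 Conclusion

Under dynamic Huber contamination, robustness cannot be obtained by redesigning the loss or the penalty in (1). The best possible design is, up to constants, the Huber loss with a linear penalty and a minimum segment length. For a fixed jump size, its tolerance vanishes with $L/n$. Its fitted values remain reliable, however, and thresholding their jumps closes the gap.

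Our lower bound does not cover losses chosen from the data, penalties that depend on the fitted values, or segment costs that are not minimised sums of losses. It would be interesting to know which of these larger families attain the unrestricted tolerance.

# Supplementary material

By rescaling, we take $\sigma=1$ in all proofs. We write $\delta_x$ for the point mass at $x$. A distribution $P$ has the form $(1-\varepsilon)F+\varepsilon H$ if and only if $P\ge(1-\varepsilon)F$ as measures.

## A Additional concepts

For a finitely supported nonnegative measure $\nu$, put
$$\Phi(\nu)=-\inf_\theta\int\ell(y,\theta)\,d\nu(y).$$
When $\ell$ is bounded, we use this definition for all finite nonnegative measures. The functional $\Phi$ is finite and is a supremum of linear functionals. It is therefore convex, positively homogeneous and subadditive.

Let $\nu_I=\sum_{i\in I}\delta_{Y_i}$. The *gain* of consecutive intervals $I_1,\dots,I_J$ is the reduction in cost from fitting them separately:
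$$\Gamma(I_1,\dots,I_J)=\sum_j\Phi(\nu_{I_j})-\Phi\Big(\sum_j\nu_{I_j}\Big).$$
Write $\Gamma(\tau)$ for the gain of $\mathcal I(\tau)$. We use three facts.

**(A1)** By subadditivity, gains are nonnegative and do not decrease when an interval is subdivided.

**(A2)** If $\widehat\tau=\tau\neq\emptyset$ on one sample, then $\widehat\tau\ne\emptyset$ on every sample for which $\Gamma(\tau)$ is at least as large. Indeed, the comparison of $\tau$ with $\emptyset$ depends only on $\Gamma(\tau)-\mathrm{pen}(\tau)$ and the fixed ordering.

**(A3)** Adding a function of $y$ alone to $\ell$ adds a linear functional to $\Phi$. It changes neither the gains nor the estimator.

## B Proofs of the results in Section 2

We first construct a path of admissible distributions and a slope $\Omega$ attached to the loss. Lemma B.1 bounds a forged gain from below in terms of $\Omega$, and Lemma B.2 bounds a genuine gain from above.

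**The path.** Write $B_p=(1-p)\delta_0+p\delta_a$. The number $a$ and the other objects are defined in two cases.

- If $r\le1/4$, let $q=16r^2$, $a=1/(4r)$ and $N=\lceil2q/\varepsilon\rceil$. Let $G_j=B_{jq/N}$ for $0\le j\le N$. Put $Q=B_{q/2}$ and $p^*=3q/4$.
- If $r>1/4$, let $q=1$, $a=\lceil4r\rceil$ and $N=a\lceil2/\varepsilon\rceil$. Let $G_j$ be the distribution on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x=ja/N$. Put $Q=\delta_a$ and $p^*=1$.

In both cases $G_0=\delta_0$ and $G_N=B_q$. The distribution $Q$ has mean at least $2r$ and variance at most $1$.

The minimum $G_{j-1}\wedge G_j$ has mass at least $1-\varepsilon/2$. Let $G_j'$ be its normalisation. In the first case $G'_j=B_p$ with $p\le q=a^{-2}$. In the second, $G_j'$ is supported on two adjacent integers. Hence $G'_j$ has variance at most $1$ and nonnegative mean, and
$$G_{j-1}\ge(1-\varepsilon/2)G_j',\qquad G_j\ge(1-\varepsilon/2)G_j'.\tag{6}$$

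In the first case $Nq\le768r^4/\varepsilon$. In the second, $Nq\le24r/\varepsilon\le1536g(r)/\varepsilon$. Also $g(r)\ge\varepsilon^2$. The hypotheses of Theorem 1 therefore give
$$\frac{n\varepsilon}{N}\ge\frac{C_0}{1536}Lq,\qquad Lq\ge1,\qquad n\ge C_0L,\qquad\varepsilon\le\frac{p^*}{2}.\tag{7}$$
In particular, $n\varepsilon$, $n\varepsilon/(Lq)$ and $n/L$ exceed any prescribed absolute constant once $C_0$ is large.

**The slope.** The function $\phi(p)=\Phi(B_p)$ is convex on $[0,1]$. Let $\phi'$ be its right derivative, and let $p_*=3\varepsilon/4$. By (A3) we may assume that $\phi(p_*)=\phi'(p_*)=0$. Then $\phi$ is nonnegative, nonincreasing on $[0,p_*]$ and nondecreasing on $[p_*,1]$. Define
$$\Omega=\frac{\phi(p^*)}{p^*-p_*}\ge0.$$

Both lemmas assume the hypotheses of Theorem 1, with $C_0$ sufficiently large.

**Lemma B.1.** *Let $U,U'$ be consecutive intervals of length at least $n/10$. There are a distribution $G$, with variance at most $1$ and nonnegative mean, and distributions $P,P'\ge(1-\varepsilon)G$ such that the following holds. If the observations have distribution $P$ on $U$ and $P'$ on $U'$, then with probability at least $0.24$,*
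$$\Gamma(U,U')\ge\frac{n\varepsilon\Omega}{40N}.$$

**Lemma B.2.** *There are absolute constants $M\in\mathbb N$ and $C_1$, not depending on $C_0$, and a number $p_0\in[p_*,\varepsilon]$ such that the following holds.*

*Let $T_1,T_2,T_3$ be consecutive intervals with $|T_2|=ML$ and $|T_1|,|T_3|\ge n/10$, on which the observations have distributions $B_{p_0},Q,B_{p_0}$. Suppose that $T_3$ ends at $n$, and that $T_1$ either starts at $1$ or is preceded by $L$ observations with distribution $Q$. Then, with probability at least $0.99$,*
$$\Gamma(I_1,I_2,I_3)\le C_1Lq\Omega$$
*for all consecutive intervals $I_1,I_2,I_3$ whose end points are within $L/4$ of those of $T_1,T_2,T_3$.*

**Proof of Theorem 1.** By (7), we can choose $C_0$ so that $n\varepsilon/(40N)\ge C_1Lq$.

*Part (i).* Consider the model of Lemma B.2 with $T_1=(0,\lfloor n/2\rfloor]$. Since $B_{p_0}\ge(1-\varepsilon)\delta_0$, it belongs to $\mathcal P$, with $K=2$ and uncontaminated distributions $\delta_0,Q,\delta_0$. If $\widehat\tau$ is inaccurate with probability at least $1/5$ in this model, we are done.

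Otherwise there is a sample on which $\widehat\tau$ is accurate and the conclusion of Lemma B.2 holds. Fix one, and let $\tau=\{t,t'\}$, with $t<t'$, be the output on it. On this sample $\Gamma(\tau)\le C_1Lq\Omega$.

Apply Lemma B.1 with $U=(0,t]$ and $U'=(t,n]$. This gives a model in $\mathcal P$ with $F_i\equiv G$ and $K=0$. In it, by (A1),
$$\Gamma(\tau)\ge\Gamma(U,U')\ge C_1Lq\Omega$$
with probability at least $0.24$. On this event $\widehat\tau\ne\emptyset$, by (A2).

*Part (ii).* Let $n'=\lfloor n/8\rfloor$, and assign distributions as follows.

- On $U=(0,n']$ and $U'=(n',2n']$, use $P$ and $P'$ from Lemma B.1. On $(2n',3n']$, use the corresponding $G$.
- On $(3n',4n']$, use $\delta_0$ if $G$ has mean at least $r$, and $Q$ otherwise.
- On $(4n',5n']$, use $Q$.
- On $(5n',n]$, use the model of Lemma B.2 with $T_1=(5n',6n']$.

This model belongs to $\mathcal P$. Its first change point is $3n'$, and its last two are the end points of $T_2$. With probability at least $0.23$, the conclusions of both lemmas hold.

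On that event, take any accurate segmentation. Delete its last two points and insert $n'$ and $2n'$. The deletion raises the cost by at most $C_1Lq\Omega$. By (A1), the insertion lowers it by at least $\Gamma(U,U')\ge C_1Lq\Omega$. The new segmentation has $K$ points, and every newly created segment has length at least $L$. It is inaccurate because its first point is $n'$. Hence, for each $h\le L$, some minimiser is inaccurate. ∎

**Proof of Lemma B.1.** Put $\lambda=\varepsilon/2$, $m=n\varepsilon/40$ and $v=\delta_a-\delta_0$. Let $n_j=|U|$ for even $j$ and $n_j=|U'|$ for odd $j$.

For each $j=0,\dots,N$, independently, generate $n_j$ independent observations as follows. With probability $\lambda$ an observation is *marked* and set to $a$. Otherwise it is drawn from $G_j$. Let $\nu_j$ be the counting measure of this sample and $X_j$ the number of marks. Since $\mathbb EX_j\ge2m$, Chebyshev's inequality and (7) give $\mathbb P(X_j<m)\le0.005$. Define
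$$Z_j=\Phi(\nu_j)-\Phi(\nu_j-mv)\quad\text{if }X_j\ge m,$$
and $Z_j=0$ otherwise. Let $z_j$ be a median of $Z_j$.

For $j\in\{0,N\}$ we have $\nu_j=n_jB_{\widehat p_j}$ for a binomial proportion $\widehat p_j$. When $X_j\ge m$, the ratio $Z_j/m$ is the slope of the chord of $\phi$ over $[\widehat p_j-m/n_j,\widehat p_j]$. We treat the two ends in turn.

- Since $\mathbb E\widehat p_0=\varepsilon/2$, we have $\widehat p_0\le p_*$ with probability at least $0.9$. On this event $Z_0\le0$. Hence $z_0\le0$.
- We have $\widehat p_N\ge p^*$ with probability at least $0.9$. Indeed, $\mathbb E\widehat p_N\ge q$ if $r\le1/4$, and $\widehat p_N=1$ otherwise. On this event $\widehat p_N-m/n_N\ge p^*-\varepsilon/4\ge p_*$, so by convexity the chord has slope at least $\Omega$. Hence $z_N\ge m\Omega$.

It follows that $z_j-z_{j-1}\ge m\Omega/N$ for some $j$. Fix this $j$.

Change the marked observations of sample $j-1$ from $a$ to $0$. The resulting counting measure is $\nu'=\nu_{j-1}-X_{j-1}v$. Place this modified sample and sample $j$ on the two intervals, the one with even index on $U$. Their observations have distributions
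$$(1-\lambda)G_{j-1}+\lambda\delta_0\qquad\text{and}\qquad(1-\lambda)G_j+\lambda\delta_a .$$
By (6), both dominate $(1-\lambda)^2G_j'\ge(1-\varepsilon)G_j'$. Take $G=G_j'$.

Suppose that $X_{j-1},X_j\ge m$. Then $\nu_j-mv$ and $\nu'+mv$ are nonnegative measures with sum $\nu_j+\nu'$. Subadditivity gives
$$\Gamma(U,U')\ge\{\Phi(\nu_j)-\Phi(\nu_j-mv)\}-\{\Phi(\nu'+mv)-\Phi(\nu')\}.$$
The first bracket is $Z_j$. The function $x\mapsto\Phi(\nu'+xv)$ is convex on $[0,X_{j-1}]$, so its increment over $[0,m]$ is at most its increment over $[X_{j-1}-m,X_{j-1}]$. Thus the second bracket is at most $Z_{j-1}$.

By independence, $\mathbb P(Z_j\ge z_j,\ Z_{j-1}\le z_{j-1})\ge1/4$. Therefore $\Gamma(U,U')\ge m\Omega/N$ with probability at least $1/4-0.01$. ∎

**Proof of Lemma B.2.** All the observations involved lie in $\{0,a\}$ and equal $a$ with probability at most $q$. Let $\widehat p_j$ be the proportion of observations in $I_j$ equal to $a$. We first control these proportions for an arbitrary $p_0\in[p_*,\varepsilon]$.

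If $r>1/4$ and $M\ge2$, then $\widehat p_2\in[1/2,1]$ always. If $r\le1/4$, the count in $I_2$ lies between the counts in two fixed intervals, obtained by shrinking and enlarging $T_2$ by $L/4$ at each end. Both counts have expectation between $(M-1)Lq/2$ and $(M+1)Lq/2$, and variance at most their expectation. Since $Lq\ge1$, Chebyshev's inequality gives an absolute $M$ for which $\widehat p_2\in[q/4,3q/4]$ for all $I_2$, with probability at least $0.995$. In both cases, with that probability,
$$\widehat p_2\in[\varepsilon,p^*]\quad\text{for all }I_2.\tag{8}$$

For $j=1,3$, the count in $T_j$ has mean $p_0|T_j|$ and variance at most $n\varepsilon$. The total count within $L/4$ of the end points of $T_j$ has expectation $O(Lq)$. Moreover $p_0\big||I_j|-|T_j|\big|\le Lq$ and $|I_j|\ge n/20$. By the inequalities of Chebyshev and Markov, there is an absolute $C$ such that, with probability at least $0.995$,
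$$|\widehat p_1-p_0|,\ |\widehat p_3-p_0|\le w:=C\,\frac{\sqrt{n\varepsilon}+Lq}{n}\quad\text{for all }I_1,I_3.\tag{9}$$
By (7), $w\le\varepsilon/16$ when $C_0$ is large.

We now choose $p_0$. Since $\varepsilon\le p^*/2$, convexity gives $\phi'(\varepsilon)\le\phi(p^*)/(p^*-\varepsilon)\le2\Omega$. The interval $[p_*,\varepsilon]$ contains at least $\varepsilon/(16w)$ non-overlapping intervals of length $2w$. Across one of them, $\phi'$ increases by at most $32\Omega w/\varepsilon$. Let $p_0$ be its centre, and put
$$D(p)=\phi(p)-\phi(p_0)-\phi'(p_0)(p-p_0)\ge0.$$
Then $D(p)\le32\Omega w^2/\varepsilon$ for $|p-p_0|\le w$. For $p\in[\varepsilon,p^*]$ we have $D(p)\le\phi(p^*)\le q\Omega$.

Affine functions cancel in a gain, and $D\ge0$. Hence (8) and (9) imply
$$\Gamma(I_1,I_2,I_3)\le\sum_{j=1}^3|I_j|D(\widehat p_j)\le(M+1)Lq\Omega+32\Omega\,nw^2/\varepsilon.$$
Finally, (7) gives $nw^2/\varepsilon\le2C^2\{1+L^2q^2/(n\varepsilon)\}\le4C^2Lq$. ∎

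**Proof of Corollary 1.** Apply Theorem 1(i) with spacing $L'=\lfloor cn\rfloor$. The corresponding class is contained in $\mathcal P$. In that class, a segmentation with $K$ points and Hausdorff error at most $L'/4$ is accurate. ∎

**Proof of Proposition 1.** We first show that there are $u$ and distributions $P,P'\ge(1-\varepsilon)\mathcal N_u$ with
$$\gamma:=\Phi(P)+\Phi(P')-\Phi(P+P')>0.$$
Suppose instead that $\gamma=0$ for all such triples. Put $\lambda=\varepsilon/2$ and $v=\lambda(\mathcal N_\kappa-\mathcal N_0)$. Let $\mathcal A_u$ be the set of distributions that dominate $(1-\varepsilon)\mathcal N_u+\lambda\mathcal N_0$. For $P,P'\in\mathcal A_u$, the supposition gives
$$\Phi(P+v)+\Phi(P')=\Phi(P+P'+v)=\Phi(P)+\Phi(P'+v).$$
So $\Phi(P+v)-\Phi(P)$ is constant on $\mathcal A_u$. The sets $\mathcal A_u$ and $\mathcal A_{u'}$ intersect whenever $\mathrm{TV}(\mathcal N_u,\mathcal N_{u'})\le\lambda$, so the constant does not depend on $u$.

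Now $\mathcal N_0\in\mathcal A_0$ and $\mathcal N_\kappa-v\in\mathcal A_\kappa$. Thus the convex function $p\mapsto\Phi\{(1-p)\mathcal N_0+p\mathcal N_\kappa\}$ has equal increments over $[0,\lambda]$ and $[1-\lambda,1]$. It is therefore affine, which contradicts (3).

Fix $u,P,P'$ with $\gamma>0$, and let $H,H'$ be the corresponding contamination distributions. Each of the two models in the statement consists of at most three i.i.d. stretches with fixed distributions. The Glivenko–Cantelli property, applied to the initial parts of these stretches, gives
$$\max_I|\Phi(\nu_I)-\Phi(\mathbb E\nu_I)|=o_{\mathbb P}(n),$$
where the maximum is over intervals. Since $\ell$ is bounded, $\Phi$ is also Lipschitz in the total variation norm.

In the uncontaminated model it follows that $\max_{|\tau|=2}\Gamma(\tau)\le O(L_n)+o_{\mathbb P}(n)=o_{\mathbb P}(n)$. We always have $\mathrm{pen}(\widehat\tau)\le\Gamma(\widehat\tau)$. Consistency therefore yields deterministic two-point segmentations $\tau_n$, with both points $n/2+o(n)$, such that $\mathrm{pen}(\tau_n)\le o(n)$.

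In the contaminated model, $\Gamma(\tau_n)\ge n\gamma/2-o_{\mathbb P}(n)$. So $\tau_n$ is strictly preferred to $\emptyset$ with probability tending to one. ∎

## C Proofs of the results in Section 3

**Proof of Theorem 2.** Write $s=\min(r,1)$, so that $b=16/s$, $\beta=\alpha Lrs/200$ and $g(r)=rs^3$. Let $\psi=\rho_b'$, which is $1$-Lipschitz and bounded by $b$. Put $\varrho(t)=|t|\min(|t|,b)$. We will use the elementary bound
$$x\varrho(t)-W|t|\ge-W^2/(4x)\qquad\text{for all }t\text{, whenever }x>0\text{ and }0\le W\le xb.\tag{10}$$
We fix $\alpha=10^{-6}$ and then take $C_2$ large. In particular, (5) gives $h\ge0.3L$.

*Step 1: centres and a good event.* Let $T$ be a true segment with uncontaminated mean $f$. Since $|\psi(x)-x|\le x^2/(4b)$, for $i\in T$ we have
$$\mathbb E\psi(Y_i-f-s/8)\le(1-\varepsilon)(-s/8+s/32)+\varepsilon b<0.$$
Symmetrically, $\mathbb E\psi(Y_i-f+s/8)>0$. So there is a *centre* $\mu_T$ with
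$$|\mu_T-f|\le s/8,\qquad\sum_{i\in T}\mathbb E\psi(Y_i-\mu_T)=0.$$
The terms of this sum differ from each other by at most $2\varepsilon b$, so each has absolute value at most $2\varepsilon b$. They all vanish if the contamination is static. By (5), we also have $\mathbb E\psi(Y_i-\mu_T)^2\le2$ and $\mathbb P(|Y_i-\mu_T|>b/2)\le1/10$.

For an interval $S\subset T$, put $W_S=|\sum_{i\in S}\psi(Y_i-\mu_T)|$. Apply the inequalities of Bernstein and Hoeffding [5], with a union bound over intervals. With probability at least $1-1/n$, the following two statements hold for all such $S$ and $T$, with an absolute constant $C$.

- $W_S\le2\varepsilon b|S|+C\{\sqrt{|S|\log n}+b\log n\}$. The first term is absent under static contamination.
- If $|S|\ge\alpha Ls^2/16$, at least $4|S|/5$ of the observations in $S$ lie within $b/2$ of $\mu_T$.

We work on this event. By (5), the first statement gives
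$$W_S\le\alpha^2s\max(|S|,L).\tag{11}$$
Under either condition of part (ii), it also gives
$$W_S^2\le\alpha^4Lrs\max(|S|,L).\tag{12}$$
For (12), note that $s\le r$, and that $g(r)\ge C_2\varepsilon^2n/L$ implies $(2\varepsilon b|S|)^2\le4\varepsilon^2b^2n|S|\le1024Lrs|S|/C_2$.

Define $E_S(t)=\sum_{i\in S}\{\rho_b(Y_i-\mu_T-t)-\rho_b(Y_i-\mu_T)\}$. This function is convex and $|E_S'(0)|=W_S$. When the second statement applies, its second derivative is at least $4|S|/5$ almost everywhere on $(-b/2,b/2)$. Since $\rho_{b/2}\ge\varrho/4$,
$$E_S(t)\ge|S|\varrho(t)/5-W_S|t|\qquad\text{for all }t\text{, if }|S|\ge\alpha Ls^2/16.\tag{13}$$

Let $\Delta_k\ge3r/4$ be the distance between the centres on the two sides of $\eta_k$. Put
$$d_k=\min(\Delta_k,b),\qquad w_k=\alpha Ls/d_k.$$
Since $s/2\le d_k\le b$, we have $\alpha Ls^2/16\le w_k\le2\alpha L$.

*Step 2: every $\eta_k$ is within $w_k$ of a point of $\widehat\tau$.* Suppose that this fails for $\eta=\eta_k$. Let $u$ be a point of $\widehat\tau\cup\{0\}$ in $[\eta-3h,\eta-h]$ if there is one, and let $u=\eta-2h$ otherwise. Define $u'\in[\eta+h,\eta+3h]$ symmetrically, using $\widehat\tau\cup\{n\}$.

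Delete the points of $\widehat\tau$ in $(u,u')$, and cut at $u$, $\eta$ and $u'$. Fit the two centres on $(u,\eta]$ and $(\eta,u']$, and keep the old fitted values elsewhere. All segments still have length at least $h$, and at most three points have been added. Optimality of $\widehat\tau$ therefore gives
$$\sum_SE_S(t_S)\le3\beta.$$
Here $S$ ranges over the pieces into which $\widehat\tau\cup\{\eta\}$ cuts $(u,u']$, and $t_S$ is the old fitted value on $S$ minus the centre of the true segment containing $S$.

There are at most six pieces. The two adjacent to $\eta$ have length at least $w_k$, the others have length at least $h$, and all have length at most $L$. We apply (11) and (13), and then (10) with $x=w_k/10$ and $W=\alpha^2sL$. This is allowed because $w_kb\ge\alpha Ls$. We obtain
$$E_S(t_S)\ge\frac{w_k\varrho(t_S)}{10}-\frac52\alpha^3Lsd_k.$$

The two pieces adjacent to $\eta$ share a fitted value, so one of them has $|t_S|\ge\Delta_k/2$. For that piece $\varrho(t_S)\ge\Delta_kd_k/4$. Hence
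$$\sum_SE_S(t_S)\ge(\alpha/40-15\alpha^3)Ls\Delta_k\ge\alpha Lrs/60>3\beta,$$
a contradiction.

Since $4\alpha L<h$, each $\eta_k$ has exactly one point of $\widehat\tau$ within $w_k$, and these points are distinct. We call them *matched*.

*Step 3: the fitted values are close to the centres.* Let $I$ be a segment of $\widehat\tau$. By Step 2, $I$ consists of a *core* $S$, contained in one true segment $T$, and at most two end pieces. Each end piece lies across a change point $\eta_k$ from the core and has length at most $w_k$. Thus $|S|\ge h-4\alpha L\ge L/4$.

For an end piece $S'$, the bound (11) and the properties of $\psi$ give
$$\Big|\sum_{i\in S'}\psi(Y_i-\mu_T)\Big|\le W_{S'}+w_k\min(\Delta_k,2b)\le3\alpha Ls.$$
Define $E_I(t)$ by the same formula as $E_S(t)$, summing over $I$ and using the centre $\mu_T$. Bound the contribution of each end piece below by its tangent at $t=0$, and apply (13) to the core. This gives
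$$E_I(t)\ge|S|\varrho(t)/5-V|t|,\qquad V:=W_S+6\alpha Ls\le25\alpha s|S|.\tag{14}$$
At $t=\widehat\theta_I-\mu_T$ we have $E_I(t)\le0$. Hence $|\widehat\theta_I-\mu_T|\le125\alpha s\le r/16$.

At a matched point, the two adjacent cores lie in consecutive true segments, so the fitted jump is at least $3r/4-r/8>r/2$. At an unmatched point they lie in the same true segment, so the fitted jump is at most $r/8$. Thus $\widetilde\tau$ is exactly the set of matched points. This proves (i).

*Step 4: under (12), there are no unmatched points.* By (12) and $|S|\ge L/4$,
$$V^2/|S|\le8\alpha^4Lrs+288\alpha^2Ls^2\le289\alpha^2Lrs.$$
So (10) and (14) give $\min_tE_I(t)\ge-400\alpha^2Lrs$ for every segment $I$ of $\widehat\tau$.

Suppose that there is an unmatched point. Delete it, and fit the common centre of the two adjacent cores on the merged segment. The cost rises by at most $800\alpha^2Lrs<\beta$, while the penalty falls by $\beta$. This contradicts optimality and proves (ii). ∎

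**Proof of Corollary 2.** All the lower bounds on $\varepsilon_{\rm all}$ and $\varepsilon_{\rm pen}$ follow from Theorem 2, since
$$\min\Big\{1,\sqrt{g(r)L/n}\Big\}\le\min(r^2,1).$$

For the upper bounds, first suppose that $\varepsilon\ge r^2$. We use the construction of [6, 11]. The distribution $Q_0=(1-r^2)\delta_0+r^2\delta_{1/r}$ has mean $r$ and variance at most $1$, and it dominates $(1-\varepsilon)\delta_0$. An i.i.d. sample from $Q_0$ therefore arises from two models with static contamination. In the first, $F_i\equiv\delta_0$. In the second, $F_i$ changes from $\delta_0$ to $Q_0$ at $\lfloor n/2\rfloor$. No estimator is accurate with probability $9/10$ in both. Hence $\varepsilon_{\rm pen}\le\varepsilon_{\rm all}\le\min(r^2,1/2)$, with or without the restriction to static contamination.

If $\varepsilon<r^2$ and the contamination is unrestricted, Theorem 1(i) excludes every $\varepsilon\ge\sqrt{C_0g(r)L/n}$ for penalised cost estimators. This gives the remaining bound. ∎
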